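\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Non-Normal Abilities and the Loss of Rank of the Fisher Information Matrix in Multidimensional Item Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-parameter logistic model with $M$ items, $j$ standard normal abilities and a loading matrix of rank $j$, a formula of Suzuki implies that the Fisher information matrix has rank at least $Mj-j(j-1)/2$. We ask what remains of this when the ability distribution is known but not normal. For every positive ability density with finite second moments and every nonzero loading matrix, we show that the rank is at least $2M-1$, and at least $2M$ if three discrimination vectors are nonzero and proportional. No such bound can grow with $j$: for $j\ge2$, every test whose discrimination vectors are all nonzero has rank at most $2M$ under some standardized ability density. Independence and approximate normality do not prevent this collapse. We construct a single smooth, strongly log-concave density, arbitrarily close to the standard normal, with the following property. If the abilities are independent with this density, then for every $j\ge2$ and $M\ge\max(j,3)$, some test with a loading matrix of rank $j$ has information rank exactly $2M$. In another such test, one item is unidentified even when all other items are known. These tests are nearly unidimensional and may have very large parameters. Bounded parameters suffice if the density may depend on the test.
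\end{abstract}

\section{Introduction}
Multidimensional item response theory describes the answers to a test through a small number of unobserved abilities \citep{Reckase2009}. In the two-parameter logistic (2PL) model, a respondent with ability $\theta\in\R^j$ answers the $M$ items independently, and
\[
P(X_\ell=1\mid\theta)=\sigma(a_\ell^\top\theta-b_\ell),\qquad \sigma(z)=\frac1{1+e^{-z}}.
\]
The discrimination vectors $a_\ell$ and the difficulties $b_\ell$ are usually estimated from the likelihood in which $\theta$ has been integrated out \citep{BockAitkin1981}. The rank of the corresponding Fisher information matrix counts how many of the $M(j+1)$ parameter directions affect the responses to first order.

For standard normal abilities, \citet{Suzuki2026} computed this rank. His formula shows that, when the latent dimension is correctly specified, at most $M$ directions are lost apart from rotations. Normality is often doubtful in applications, and other ability distributions are in use \citep{WoodsThissen2006,CuiChenWangXu2026}. One might expect the normal distribution to be the least favorable case. It is invariant under rotations, and independent non-normal factors are known to remove that indeterminacy in linear models \citep{Comon1994}. This paper shows that the expectation is wrong. Under a known distribution that is almost normal, a $j$-dimensional test can have the information rank of a unidimensional test.

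\subsection{Previous Research on Ability Distributions and Identifiability}
In one dimension, the shape of a known ability distribution is immaterial. Three items with positive discriminations identify the 2PL model for any known nondegenerate distribution \citep{SanMartin2013}. In several dimensions, the exact results that we know for a fixed continuous distribution assume normality. They include the conditions of \citet{Fang2021} for probit bifactor models, the analysis of an extra factor by \citet{Chen2020}, and the rank formula of \citet{Suzuki2026}.

A separate line of work lets the distribution be unknown. \citet{Haberman2005} pointed out the resulting identifiability problems in one dimension. The closest result to ours is that of \citet{CuiXu2026}. In any dimension and at almost every item parameter, they show that a small change of the parameters can be offset by a change of the ability distribution that preserves any given number of moments. They also show that a weak factor can be absorbed in this way, and that the ambiguity becomes very small in long tests with bounded, well-conditioned parameters and uniformly sub-Gaussian abilities.

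The equivalent models of Cui and Xu have \emph{different} ability distributions, so their construction does not show what happens once the distribution is known. In our results it is known, and it is the same in all models that are compared. The degeneracy that we find is therefore of a different kind. We exhibit it at specially chosen pairs of a test and a distribution, and it has no counterpart in one dimension. Compactly supported perturbations of the normal density that preserve moments, which we use in Section 4, also appear in their Example 1.

\subsection{Contributions}
There are two main results. All ability densities are positive and have finite second moments.

First, we determine the smallest rank that a given test can have, up to one unit. If $j\ge2$ and all $a_\ell$ are nonzero, the information matrix $J_g$ under the ability density $g$ satisfies
\[
2M-1\ \le\ \min_g\rank J_g\ \le\ 2M .
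\]
The minimum equals $2M$ when three discrimination vectors are proportional. These statements remain true when $g$ is required to have mean zero and identity covariance (Theorems \ref{thm:lower} and \ref{thm:every}).

Second, we show that the value $2M$ is reached with independent, identically distributed abilities whose density is arbitrarily close to normal. One density serves for all $j\ge2$ and $M\ge\max(j,3)$, with loading matrices in which any $j$ rows are linearly independent. Under the same density, identifiability up to rotation fails for all these $M$ and $j$ (Theorem \ref{thm:single} and Corollary \ref{cor:all}). Hence the three-item theorem has no multidimensional analogue in terms of the number of items and the linear independence of their discrimination vectors. These tests are nearly unidimensional, and we do not bound their parameters. If the density may depend on the test, the parameters can be kept bounded (Theorem \ref{thm:bounded}).

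We also give two settings in which Suzuki's conclusions survive as bounds: spherically symmetric abilities, and independent abilities with at most one ability per item.

Section 2 sets up the model and states the questions. Section 3 proves the lower bounds, and Section 4 constructs the distributions that attain them. Section 5 lists what remains open. Two lemmas are proved in the appendices.

\section{Preliminaries}
We first describe the kernel of the information matrix for a general ability density, and then recall the normal case.

\subsection{The Fisher Information Matrix for a Known Ability Distribution}
Let $1\le j\le M$. An \emph{ability density} is a positive probability density $g$ on $\R^j$ with finite second moments. It is \emph{standardized} if it has mean zero and covariance $I_j$. A \emph{test} is a pair $(B,b)$, where $B\in\R^{M\times j}$ has rows $a_\ell^\top$ and $b\in\R^M$. For $x\in\{-1,1\}^M$, set
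\[
p_g(x\mid B,b):=\int\prod_{\ell=1}^M\sigma\{x_\ell(a_\ell^\top\theta-b_\ell)\}\,g(\theta)\,d\theta,
\qquad
J_g(B,b):=\sum_x\frac{\nabla p_g\,\nabla p_g^\top}{p_g}.
\]
The gradient is taken with respect to all $M(j+1)$ entries of $(B,b)$, with $g$ fixed.

Let $\sigma_\ell$ and $\sigma_\ell'$ be the functions $\sigma(a_\ell^\top\theta-b_\ell)$ and $\sigma'(a_\ell^\top\theta-b_\ell)$ of $\theta$. For $S\subseteq\{1,\ldots,M\}$, put $\sigma_S:=\prod_{\ell\in S}\sigma_\ell$ and $p_S:=\E[\sigma_S(\Theta)]$, where $\Theta\sim g$. Thus $p_S$ is the probability of answering all items in $S$ correctly.

Write a parameter direction as $[D,c]$, where $D$ has rows $d_\ell^\top$. It lies in $\ker J_g$ exactly when it is orthogonal to every $\nabla p_g(x\mid B,b)$. By inclusion and exclusion, the $p_S$ and the $p_g(x\mid B,b)$ are related by an invertible linear map. Therefore $\rank J_g$ is the rank of the Jacobian of $(p_S)_S$, and
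\begin{equation}\label{eq:kernel}
[D,c]\in\ker J_g
\iff
\sum_{\ell\in S}\E\bigl[(d_\ell^\top\Theta-c_\ell)\,\sigma_\ell'\,\sigma_{S\setminus\{\ell\}}\bigr]=0
\quad\text{for all }S .
\end{equation}

An \emph{affine version} of $(B,b)$ is a test $(BT,b+Bt)$, where $T\in\R^{j\times j}$ is invertible and $t\in\R^j$. Its discrimination vectors satisfy the same linear relations as those of $B$.

We say that \emph{the first item is unidentified} at $(B,b)$ if some $B'$ that differs from $B$ only in the first row satisfies
\[
p_g(\,\cdot\mid B',b)=p_g(\,\cdot\mid B,b),\qquad B'B'^\top\ne BB^\top .
\]
The second condition ensures that $B'$ is not a rotation of $B$.

\subsection{The Results of Suzuki and the Remaining Questions}
Let $g$ be standard normal and $\rank B=j$. Theorems 1 and 2 of \citet{Suzuki2026} give
\[
\rank J_g=M(j+1)-\frac{j(j-1)}2-\kappa_*,\qquad \kappa_*=M-\rank L_j(B,b),
\]
for an explicit matrix $L_j$ with $M$ columns. In particular $\kappa_*\le M$, that is,
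\begin{equation}\label{eq:normal}
\rank J_g\ge Mj-\frac{j(j-1)}2 .
\end{equation}
His Corollary 1 treats matrices $B$ whose columns have disjoint supports. There $\kappa_*$ is the number $q$ of columns with one or two nonzero entries, so three items per ability leave only the rotations in the kernel.

The proofs use Gaussian integration by parts, which leaves three questions. First, what lower bound holds for every ability distribution? Second, does \eqref{eq:normal} hold at least for independent abilities that are close to normal? Third, for a fixed distribution, does a sufficiently long test with discrimination vectors in general position always have a small kernel? We answer the first question up to one unit, and the other two in the negative.

\section{Lower bounds for the rank}

We begin with the equations in \eqref{eq:kernel} for one and two items. Define
\[
\mu_\ell:=\frac{\E[\Theta\sigma_\ell']}{\E[\sigma_\ell']},\qquad
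\omega_{\ell m}:=\E[(\Theta-\mu_\ell)\sigma_\ell'\sigma_m]\in\R^j\quad(\ell\ne m).
\]
Taking $S=\{\ell\}$ and then $S=\{\ell,m\}$, we see that every $[D,c]\in\ker J_g$ satisfies
\begin{equation}\label{eq:pair}
c_\ell=d_\ell^\top\mu_\ell,\qquad d_\ell^\top\omega_{\ell m}+d_m^\top\omega_{m\ell}=0 .
\end{equation}
Since $\E[(\Theta-\mu_\ell)\sigma_\ell']=0$, we have $\omega_{\ell m}=0$ if $a_m=0$. If $a_m\ne0$, the same identity and the strict monotonicity of $\sigma$ give
\begin{equation}\label{eq:positive}
a_m^\top\omega_{\ell m}
=\E\bigl[\sigma_\ell'\;a_m^\top(\Theta-\mu_\ell)\,\{\sigma_m-\sigma(a_m^\top\mu_\ell-b_m)\}\bigr]>0 .
\end{equation}
This inequality and the next lemma are the part of the proof of Suzuki's Corollary 1 that does not need normality.

\begin{lemma}\label{lem:three}
Let $u$ be a unit vector, and suppose that $a_\ell=\gamma_\ell u$ with $\gamma_\ell\ne0$ for all $\ell\in S$. The solution space of
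\[
t_\ell\,u^\top\omega_{\ell m}+t_m\,u^\top\omega_{m\ell}=0\qquad(\ell,m\in S,\ \ell\ne m)
\]
has dimension one if $|S|\in\{1,2\}$, and dimension zero if $|S|\ge3$.
\end{lemma}
\begin{proof}
Multiplying by $\gamma_\ell\gamma_m$ turns the equation into
$(\gamma_\ell t_\ell)\,a_m^\top\omega_{\ell m}+(\gamma_mt_m)\,a_\ell^\top\omega_{m\ell}=0$.
Both coefficients are positive by \eqref{eq:positive}, which settles $|S|\le2$. It also follows that any two of the numbers $\gamma_\ell t_\ell$ are both zero or have opposite signs. If there are at least three such numbers, all of them are zero.
\end{proof}

\begin{theorem}[Distribution-free lower bound]\label{thm:lower}
For every ability density $g$ and every test with $B\ne0$,
\[
\rank J_g(B,b)\ge2M-1 .
\]
If three rows of $B$ are nonzero and proportional, then $\rank J_g(B,b)\ge2M$.
\end{theorem}
\begin{proof}
Number the items so that $a_1\ne0$, and in the second case so that item 1 is one of the three. Put $u=a_1/\|a_1\|$. Consider the $2M$-dimensional space of directions with $d_\ell=t_\ell u$ and arbitrary $c$. If such a direction is in the kernel, \eqref{eq:pair} gives
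\[
t_1\,u^\top\omega_{1m}+t_m\,u^\top\omega_{m1}=0\qquad(m\ne1),
\]
and $u^\top\omega_{m1}>0$ by \eqref{eq:positive}. Hence $t_1$ determines every $t_m$, and these determine $c$. The space therefore meets the kernel in dimension at most one. In the second case Lemma \ref{lem:three} gives $t_1=0$, so the intersection is zero.
\end{proof}

For $j=1$, three nonzero discriminations thus make $J_g$ nonsingular for every $g$. For $j\ge2$, the theorem covers only $2M$ of the $M(j+1)$ directions. Before showing that this is unavoidable, we give two settings in which more is true.

\begin{proposition}[Spherical abilities]\label{prop:spherical}
Let $g(\theta)=g_0(\|\theta\|)$ be an ability density, and let $\rank B=j$. Then \eqref{eq:normal} holds. If, in addition, every nonzero row of $B$ is proportional to at least two other nonzero rows, then
\[
\rank J_g(B,b)=M(j+1)-\frac{j(j-1)}2 .
\]
\end{proposition}
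\begin{proof}
We use the standard substitute for Gaussian integration by parts. The function $\tilde g(\theta):=\int_{\|\theta\|}^\infty s\,g_0(s)\,ds$ is positive and has integral $\E\|\Theta\|^2/j$. For a bounded $C^1$ function $\psi$ with bounded gradient, Fubini's theorem and the divergence theorem give
\begin{equation}\label{eq:stein}
\int\nabla\psi\,\tilde g\,d\theta
=\int_0^\infty s\,g_0(s)\int_{\|\theta\|<s}\nabla\psi\,d\theta\,ds
=\E[\Theta\psi(\Theta)].
\end{equation}
Suppose that $[D,c]\in\ker J_g$ and that $a_\ell^\top d_\ell=0$ for all $\ell$. By \eqref{eq:stein}, $d_\ell^\top\mu_\ell=0$, so $c=0$. The second equation of \eqref{eq:pair} becomes
\[
(d_\ell^\top a_m+d_m^\top a_\ell)\int\sigma_\ell'\sigma_m'\,\tilde g\,d\theta=0 .
\]
Thus $DB^\top+BD^\top=0$. For $B$ of full column rank, this means that $D=B\Omega$ with $\Omega$ skew-symmetric \citep[Lemma 3]{Suzuki2026}. Conversely, these directions lie in the kernel because $g$ is rotation invariant. Imposing $M$ linear conditions on the kernel therefore leaves a space of dimension $j(j-1)/2$, which proves \eqref{eq:normal}.

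Now let $S$ be a set of at least three nonzero rows proportional to a unit vector $u$. By \eqref{eq:stein}, $\omega_{\ell m}$ is a multiple of $u$ for $\ell,m\in S$. Lemma \ref{lem:three}, with $t_\ell=d_\ell^\top u$, shows that every kernel direction has $a_\ell^\top d_\ell=0$ for $\ell\in S$. Under the additional assumption, the $M$ conditions therefore hold on the whole kernel.
\end{proof}

\begin{proposition}[Independent abilities and disjoint supports]\label{prop:disjoint}
Let $g$ be an ability density with independent coordinates. Suppose that the columns of $B$ have nonempty, pairwise disjoint supports $S_1,\ldots,S_j$, and let $q$ be the number of supports of size one or two. Then
\[
\rank J_g(B,b)\ge M(j+1)-\frac{j(j-1)}2-q .
\]
\end{proposition}
\begin{proof}
Each $\sigma_\ell'$ depends on at most one coordinate, so the coordinates remain independent under the density proportional to $\sigma_\ell'g$. For $m\in S_k$, the vector $\omega_{\ell m}$ is therefore a multiple of the coordinate vector $e_k$, and it is nonzero by \eqref{eq:positive}.

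We count the solutions of \eqref{eq:pair}. If $a_\ell=0$, then $d_\ell^\top\omega_{\ell m}=0$ for all $m\ne\ell$, so $d_\ell=0$. By Lemma \ref{lem:three}, the entries $D_{\ell k}$ with $\ell\in S_k$ contribute at most $q$ dimensions in total. For $r\ne k$, each pair $\ell\in S_r$, $m\in S_k$ gives a relation between $D_{\ell k}$ and $D_{mr}$ with two nonzero coefficients. These entries contribute at most one dimension for each unordered pair $\{r,k\}$. Finally, $D$ determines $c$.
\end{proof}

For disjoint supports, then, the normal distribution is indeed least favorable among product distributions. The next section shows that this fails after a linear transformation of the loadings.

\section{Construction of distributions with rank $2M$}

Throughout this section, $2\le j\le M$ and all rows of $B$ are nonzero. Let
\[
V=V(B,b):=\operatorname{span}\{\sigma_\ell'\sigma_S:\ \ell\notin S\},
\]
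a finite-dimensional space of bounded functions on $\R^j$. Suppose that, for some $v\ne0$,
\begin{equation}\label{eq:goal}
\E[(\lambda^\top\Theta)\,\psi(\Theta)]=0\qquad\text{for all }\lambda\perp v,\ \psi\in V .
\end{equation}
By \eqref{eq:kernel}, every $[D,0]$ with $Dv=0$ then lies in the kernel. These directions form a space of dimension $M(j-1)$, so $\rank J_g\le2M$.

Condition \eqref{eq:goal} is trivial for a distribution supported on the line $\R v$. To obtain it for a positive density, we use the fact that a suitable line determines the functions in $V$.

\begin{lemma}\label{lem:line}
There is a unit vector $v$ such that all entries of $Bv$ are nonzero and the restriction
\[
\psi\longmapsto\psi^v,\qquad \psi^v(t):=\psi(tv),
\]
is injective on $V$. Each $\psi^v$ decays exponentially as $|t|\to\infty$.
\end{lemma}
\begin{proof}
Choose $v$ so that $y\mapsto y^\top v$ is injective on the finite set $\{B^\top k:k\in\{0,1,2\}^M\}$. This excludes only finitely many hyperplanes. The set contains $0$ and every $a_\ell$, so $a_\ell^\top v\ne0$, and the factor $\sigma_\ell'$ gives the exponential decay.

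For $\psi\in V$, the product $\psi(\theta)\prod_\ell(1+e^{a_\ell^\top\theta-b_\ell})^2$ is a linear combination of the functions $e^{y^\top\theta}$ with $y$ in this set. Their restrictions to $\R v$ have distinct exponents and are linearly independent. Hence $\psi^v=0$ implies $\psi=0$.
\end{proof}

We fix such a vector $v$ from now on.

\subsection{An Arbitrary Test}

\begin{theorem}[Minimum rank]\label{thm:every}
Let $2\le j\le M$, and let $(B,b)$ be any test whose rows are all nonzero. There is a standardized, real-analytic ability density $g$ with $\rank J_g(B,b)\le2M$. Consequently, the minimum of the rank over $g$ is $2M-1$ or $2M$. If three rows of $B$ are proportional, then
\[
\boxed{\min_g\rank J_g(B,b)=2M}
\]
Both statements hold whether $g$ ranges over all ability densities or only over standardized ones.
\end{theorem}
\begin{proof}
Let $\lambda_1,\ldots,\lambda_{j-1}$ be a basis of $v^\perp$. Let $W$ be the finite-dimensional space of functions
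\[
F(\theta)=\sum_{k=1}^{j-1}(\lambda_k^\top\theta)\psi_k(\theta)+\beta^\top\theta+\theta^\top A\theta-\tr A,
\]
where $\psi_k\in V$, $\beta\in\R^j$, and $A$ is symmetric. A density under which every $F\in W$ has mean zero is standardized and satisfies \eqref{eq:goal}.

We first show that $F\ge0$ implies $F=0$. If $\theta$ is not orthogonal to any $a_\ell$, then $t\psi_k(t\theta)\to0$ as $t\to\pm\infty$. Such vectors are dense, so $A$ is positive semidefinite. Since $F(0)=-\tr A\ge0$, we get $A=0$. The same limits then give $\beta=0$. Now $F$ is nonnegative and vanishes on $\R v$, so its gradient vanishes there:
\[
\sum_k\psi_k(tv)\lambda_k=0\qquad(t\in\R).
\]
By Lemma \ref{lem:line}, all $\psi_k$ are zero.

We obtain $g$ by exponential tilting, the usual way of meeting linear constraints \citep{Csiszar1975}. The function
\[
\mathcal Z(F):=\int\exp\{F(\theta)-\|\theta\|^4\}\,d\theta
\]
is finite, smooth and convex on $W$, because elements of $W$ grow at most quadratically. By the preceding paragraph applied to $-F$, every nonzero $F\in W$ is positive on some open set. Hence $\mathcal Z(tF)\to\infty$ as $t\to\infty$. The closed convex set $\{\mathcal Z\le\mathcal Z(0)\}$ contains $0$ and no ray from $0$, so it is compact. Thus $\mathcal Z$ has a minimizer $F_*$. The vanishing of the derivative at $F_*$ says that every $F\in W$ has mean zero under
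\[
g(\theta):=\exp\{F_*(\theta)-\|\theta\|^4\}/\mathcal Z(F_*).
\]
This proves the first assertion. The others follow from Theorem \ref{thm:lower}.
\end{proof}

\subsection{Independent and Nearly Normal Abilities}
The density in Theorem \ref{thm:every} can be far from normal, and its coordinates need not be independent. We now remove both features, at the cost of passing to an affine version of the test. From here on, we also assume that $M\ge3$ and $\rank B=j$.

Let $\varphi$ be the standard normal density on $\R$, and put $\|h\|_r:=\max_{0\le n\le r}\sup|h^{(n)}|$. Fix an integer $\nu\ge2$ and $0<\delta\le1/4$. We call a density $f$ \emph{$(\nu,\delta)$-normal} if
\[
f=(1+h)\varphi,\qquad h\in C^\infty(\R),\qquad\|h\|_\nu<\delta,
\]
and the moments of $f$ and $\varphi$ agree up to order $\nu$. Such a density is strongly log-concave, since $(\log f)''\le-1+h''/(1+h)\le-2/3$. The product density $f^{\otimes j}$ is a standardized ability density.

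We shall solve finitely many polynomial equations for $h$. Let $\D$ be the space of smooth, compactly supported functions on $\R$. For a bounded continuous $h$, write
\[
\E_h[\gamma(\xi)]:=\int\gamma(\xi)\prod_k\{1+h(\xi_k)\}\varphi(\xi_k)\,d\xi,
\]
whether or not $(1+h)\varphi$ is a probability density. We use the following terms.
\begin{itemize}
\item A \emph{constraint} is a map $\Psi$ from $\D$ to a finite-dimensional vector space whose restrictions to finite-dimensional subspaces are polynomial maps, with a common bound on the degree.
\item It is an \emph{integral constraint} if each coordinate is a constant plus some $\E_h[\gamma(\xi)]$, with $\gamma$ continuous and of polynomial growth. The dimension of $\xi$ may depend on the coordinate. Such a constraint is defined for all bounded continuous $h$, and is continuous under uniformly bounded pointwise convergence.
\item A \emph{regular zero} of $\Psi$ is an $h\in\D$ such that $\Psi(h)=0$ and the derivative $\Psi'(h)$ maps $\D$ onto the target space.
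\end{itemize}
For example, $h=0$ is a regular zero of the moment constraint
\[
\Psi_0(h):=\Bigl(\int s^nh(s)\varphi(s)\,ds\Bigr)_{n=0}^{\nu}.
\]

\begin{lemma}\label{lem:persist}
\emph{(i)} Let polynomial maps $G_n$ of bounded degree between two finite-dimensional spaces converge pointwise to $G$. Suppose that $G(0)=0$ and that $G'(0)$ is invertible. Then, for large $n$, $G_n$ has a zero $x_n$ at which its derivative is invertible, and $x_n\to0$.

\emph{(ii)} Let $h$ be a regular zero of $\Psi$, and let $\Lambda$ be a surjective linear map on its target. Suppose that constraints $\Xi_n$ of bounded degree converge pointwise to $\Lambda\Psi$. Then, for large $n$, $\Xi_n$ has a regular zero $h_n$, and $\|h_n-h\|_r\to0$ for every $r$.
\end{lemma}
\begin{proof}
In (i), the coefficients of $G_n$ converge to those of $G$. Apply the implicit function theorem with the coefficients as parameters. For (ii), choose a subspace $X\subset\D$ on which $\Lambda\Psi'(h)$ is bijective, and apply (i) to $x\mapsto\Xi_n(h+x)$ on $X$.
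\end{proof}

We next define the affine versions. Fix a unit vector $w\in\R^j$ with
\[
w_1>w_2>\cdots>w_j>0 .
\]
Put $P:=I_j-ww^\top$, and let $Q$ be an orthogonal matrix with $Qw=v$. For $K>0$ and $R,\varepsilon\in\R$, substituting
\[
\theta(\xi):=K(w^\top\xi-R)v+\varepsilon QP\xi
\]
into $(B,b)$ gives the test
\begin{equation}\label{eq:version}
B_\varepsilon:=BQ(Kww^\top+\varepsilon P),\qquad \tilde b:=b+KR\,Bv .
\end{equation}
It is an affine version of $(B,b)$ when $\varepsilon\ne0$. With a basis $\psi_1,\ldots,\psi_N$ of $V$, define the integral constraint
\[
\Phi_{K,R,\varepsilon}(h):=\bigl(\E_h[P\xi\;\psi_i(\theta(\xi))]\bigr)_{i=1}^N\in(w^\perp)^N .
\]
Its vanishing is condition \eqref{eq:goal} for the test \eqref{eq:version}, with $w$ in place of $v$. Its regular zeros do not depend on the choice of basis.

The following proposition reduces our problem to the rank-one case $\varepsilon=0$.

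\begin{proposition}\label{prop:lift}
Let $\Psi$ be an integral constraint that includes the coordinates of $\Psi_0$. Let $h$ be a regular zero of $(\Psi,\Phi_{K,R,0})$ with $\|h\|_0<1$. For every $r$ and every $\eta>0$, there is $\varepsilon\in(0,\eta)$ with the following properties.

\emph{(i)} The constraint $(\Psi,\Phi_{K,R,\varepsilon})$ has a regular zero $h_1$ with $\|h_1-h\|_r<\eta$. For independent abilities with density $(1+h_1)\varphi$, the test $(B_\varepsilon,\tilde b)$ has information rank exactly $2M$.

\emph{(ii)} There is an integral constraint $\Delta$ such that $(\Psi,\Delta)$ has a regular zero $h_2$ with $\|h_2-h\|_r<\eta$. Whenever $\Delta(\bar h)=0$ and $(1+\bar h)\varphi$ is a positive density, the first item is unidentified at $(B_\varepsilon,\tilde b)$ for independent abilities with this density.
\end{proposition}
\begin{proof}
(i) By dominated convergence, $\Phi_{K,R,\varepsilon}\to\Phi_{K,R,0}$ pointwise as $\varepsilon\to0$. Lemma \ref{lem:persist} gives regular zeros $h_1$ converging to $h$. For small $\varepsilon$, the function $(1+h_1)\varphi$ is a positive probability density, and the rank is at most $2M$ by \eqref{eq:goal}.

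At $\varepsilon=0$, the matrix $B_0=K(Bv)w^\top$ has $M\ge3$ nonzero proportional rows. By Theorem \ref{thm:lower}, the rank at $(h,0)$ is at least $2M$. The Jacobian of $(p_S)_S$ is jointly continuous in $(h,\varepsilon)$ for the supremum norm on $h$. Hence the rank at $(h_1,\varepsilon)$ is also at least $2M$ for small $\varepsilon$. Fix such an $\varepsilon>0$ with $\|h_1-h\|_r<\eta/2$.

(ii) In this part, $a_\ell$, $\sigma_\ell$ and $\sigma_S$ refer to $(B_\varepsilon,\tilde b)$. Choose a family $\mathcal S$ of subsets of $\{2,\ldots,M\}$ such that $(\sigma_S)_{S\in\mathcal S}$ is a basis of $\operatorname{span}\{\sigma_S:1\notin S\}$. Fix a unit vector $\lambda\perp w$. For $\tau>0$, put
\[
\Delta_\tau(h):=\Bigl(\frac1\tau\,\E_h\bigl[\{\sigma((a_1+\tau\lambda)^\top\xi-\tilde b_1)-\sigma_1\}\,\sigma_S\bigr]\Bigr)_{S\in\mathcal S}.
\]
As $\tau\to0$, this converges pointwise to $(\E_h[(\lambda^\top\xi)\sigma_1'\sigma_S])_{S\in\mathcal S}$. The functions $\sigma_1'\sigma_S$, $S\in\mathcal S$, are linearly independent elements of $V(B_\varepsilon,\tilde b)$, and that space has the basis $\psi_i(\theta(\xi))$. The limit is therefore the image of $\Phi_{K,R,\varepsilon}(h)$ under a surjective linear map. Lemma \ref{lem:persist}, applied at $h_1$, gives the required $h_2$ with $\Delta=\Delta_\tau$ for small $\tau$.

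If $\Delta_\tau(\bar h)=0$, then replacing $a_1$ by $a_1+\tau\lambda$ changes none of the $p_S$. For small $\tau>0$ we also have $\|a_1+\tau\lambda\|\ne\|a_1\|$, so the matrix $B_\varepsilon B_\varepsilon^\top$ does change.
\end{proof}

It remains to find regular zeros with $\varepsilon=0$. The equation $\Phi_{K,R,0}=0$ says that the regression of $P\xi$ on $w^\top\xi$ is orthogonal to finitely many functions. The identical vanishing of such regressions is a classical way to characterize the normal law \citep{KaganLinnikRao1973}. A finite test imposes only finitely many of these conditions, which leaves room for other laws.

\begin{lemma}\label{lem:origin}
The function $h=0$ is a regular zero of $(\Psi_0,\Phi_{1,0,0})$.
\end{lemma}
\noindent The proof is given in Appendix A.

\begin{theorem}[Nearly normal abilities]\label{thm:bounded}
Let $(B,b)$ be a test with $M\ge3$, $\rank B=j\ge2$, and no zero row. Let $\nu\ge2$ and $0<\delta\le1/4$. There are a matrix $T$ with singular values $1,\varepsilon,\ldots,\varepsilon$, where $0<\varepsilon<\delta$, and $(\nu,\delta)$-normal densities $f_1,f_2$ such that
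\[
\rank J_{f_1^{\otimes j}}(BT,b)=2M
\]
and the first item is unidentified at $(BT,b)$ under $f_2^{\otimes j}$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:origin}, we may apply Proposition \ref{prop:lift} with $\Psi=\Psi_0$, $h=0$, $K=1$, $R=0$, $r=\nu$ and $\eta=\delta$. Take $T=Q(ww^\top+\varepsilon P)$, $f_1=(1+h_1)\varphi$ and $f_2=(1+h_2)\varphi$.
\end{proof}

Here the difficulties are unchanged, and no discrimination vector becomes longer.

\begin{example}[Ten items for each of five abilities]
Let $j=5$ and $M=50$. Let $B$ consist of ten copies of $I_5$, and let $b$ be arbitrary. There are $300$ parameters.

Under any spherical ability density, including the normal one, every affine version has rank $290$ by Proposition \ref{prop:spherical}. Under independent abilities, $(B,b)$ itself has rank at least $290$ by Proposition \ref{prop:disjoint}. However, Theorem \ref{thm:every} gives uncorrelated abilities under which $(B,b)$ has rank $100$. Theorem \ref{thm:bounded} gives independent, nearly normal abilities under which some $(BT,b)$ has rank $100$. By Theorem \ref{thm:lower}, no ability density gives less.

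This example also shows that the small singular values in Theorem \ref{thm:bounded} cannot be avoided. Suppose that $\|h_n\|_0\to0$ and $T_n\to T$, and that $(BT_n,b)$ has rank $2M$ for independent abilities with density $(1+h_n)\varphi$. By continuity of the Jacobian, $(BT,b)$ has rank at most $2M$ under normal abilities. Let $r=\rank T$. Under normality, unused ability dimensions do not affect the rank \citep[Lemma 1]{Suzuki2026}. If $r\ge2$, Proposition \ref{prop:spherical} in dimension $r$ would therefore give the rank $M(r+1)-r(r-1)/2>2M$. Hence $r\le1$.\qed
\end{example}

\subsection{One Distribution for All Test Lengths}
In Theorem \ref{thm:bounded}, the density depends on the test. This leaves open the possibility that each fixed density is harmless for sufficiently long tests. To exclude it, we treat infinitely many tests in turn. After the first step the density is no longer normal, so Lemma \ref{lem:origin} does not apply. Its tails are still exactly normal, however, and we can place the next test there.

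\begin{lemma}\label{lem:tail}
Let $h$ be a regular zero of an integral constraint $\Psi$. For every $r$ and every $\eta>0$, there are $K,R>0$ and a regular zero $h^*$ of $(\Psi,\Phi_{K,R,0})$ with $\|h^*-h\|_r<\eta$.
\end{lemma}
\noindent The proof is given in Appendix B.

\begin{theorem}[A single ability density]\label{thm:single}
Let $\nu\ge2$ and $0<\delta\le1/4$. Consider any countable family of tests, each with $M\ge3$, $\rank B=j\ge2$, and no zero row, where $M$ and $j$ may vary. There is one $(\nu,\delta)$-normal density $f$ such that, under $f^{\otimes j}$, every test in the family has
\begin{enumerate}
\item[\emph{(i)}] an affine version whose Fisher information matrix has rank exactly $2M$, and
\item[\emph{(ii)}] an affine version at which the first item is unidentified.
\end{enumerate}
\end{theorem}
\begin{proof}
List the tasks (i) and (ii) for all tests in one infinite sequence, with repetitions if the family is finite. Start with $\Psi_0$, its regular zero $h_0=0$, and $\eta_1=\delta/4$.

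At stage $n$ we have an integral constraint $\Psi_{n-1}$, a regular zero $h_{n-1}$ of it, and a number $\eta_n>0$. Apply Lemma \ref{lem:tail} to the test of the $n$th task, and then the corresponding part of Proposition \ref{prop:lift}, each with $r=\nu+n$ and $\eta=\eta_n/2$. We obtain an affine version of the test, an integral constraint $\Psi_n$ equal to $(\Psi_{n-1},\Phi_{K,R,\varepsilon})$ or $(\Psi_{n-1},\Delta)$, and a regular zero $h_n$ of $\Psi_n$ with
\[
\|h_n-h_{n-1}\|_{\nu+n}<\eta_n .
\]
Choose $0<\eta_{n+1}\le\eta_n/2$. If the task is of type (i), take $\eta_{n+1}$ so small that the Jacobian of $(p_S)_S$ for this affine version has rank at least $2M$ whenever $\|h-h_n\|_0\le2\eta_{n+1}$. Since $\sum_n\eta_n\le\delta/2$, the hypothesis $\|h\|_0<1$ of Proposition \ref{prop:lift} holds at every stage.

The sequence $h_n$ converges in every norm $\|\cdot\|_r$ to a smooth function $h$, and
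\[
\|h\|_\nu\le\delta/2,\qquad\|h-h_n\|_0\le2\eta_{n+1}.
\]
Each $\Psi_n$ vanishes at $h_k$ for all $k\ge n$, and hence at $h$. In particular, $f=(1+h)\varphi$ is $(\nu,\delta)$-normal. For a task of type (i), the rank under $f^{\otimes j}$ is at most $2M$ by \eqref{eq:goal}, and at least $2M$ by the choice of $\eta_{n+1}$. For a task of type (ii), the conclusion follows from $\Delta(h)=0$.
\end{proof}

\begin{corollary}[No test length suffices]\label{cor:all}
For all $\nu\ge2$ and $0<\delta\le1/4$, there is a $(\nu,\delta)$-normal density $f$ with the following property. For every $j\ge2$ and $M\ge\max(j,3)$, there is a test in which any $j$ discrimination vectors are linearly independent and
\[
\boxed{\dim\ker J_{f^{\otimes j}}=M(j-1)}
\]
There is also a test with the same linear independence property at which the first item is unidentified under $f^{\otimes j}$.
\end{corollary}
\begin{proof}
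Apply Theorem \ref{thm:single} to the Vandermonde matrices $B=(\ell^{\,k-1})_{\ell\le M,\,k\le j}$ with $b=0$.
\end{proof}

For $M\ge2j+1$, these loading matrices satisfy the condition of \citet{AndersonRubin1956}: after any row is deleted, two disjoint sets of rows of rank $j$ remain. That condition identifies the linear factor model up to rotation. By Corollary \ref{cor:all}, it does not do so for the 2PL model under every known distribution of independent, nearly normal abilities.

\section{Conclusions and Future Work}
We have determined how much of the rank theory for normal abilities carries over to an arbitrary known ability density. For $j\ge2$ and nonzero discrimination vectors, the minimum rank of a test is $2M-1$ or $2M$, and it is $2M$ when three discrimination vectors are proportional. A distribution-free theory can therefore guarantee no more than two informative directions per item, whatever the latent dimension.

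The bound \eqref{eq:normal} follows from spherical symmetry alone. Independence, log-concavity and closeness to the normal law do not replace that symmetry. Under a single density with all three properties, rank $2M$ and unidentified items both occur for every $j\ge2$ and $M\ge\max(j,3)$. In contrast with \citet{CuiXu2026}, these failures involve no uncertainty about the ability distribution.

Several questions remain. We do not know whether the value $2M-1$ occurs for some $M\ge3$ with all discrimination vectors nonzero. Our densities come from existence arguments, and we do not know whether a familiar family, such as the skew-normal distributions, shows the same collapse. We also make no claim about typical tests under a fixed density. Finally, the tests in Theorem \ref{thm:single} are steep and lie far in the tails. It would be useful to know whether one nearly normal density can produce rank $2M$ for all $M$ with uniformly bounded item parameters.

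\appendix

\section*{Appendix A: Proof of Lemma \ref{lem:origin}}

\begin{proof}
Let $\xi\sim N(0,I_j)$ and $Z=w^\top\xi$. The vector $P\xi$ has mean zero and is independent of $Z$, so $\Phi_{1,0,0}(0)=0$. Also $\Psi_0(0)=0$.

Consider a linear functional that annihilates the range of the derivative at $0$. It is given by a polynomial $\pi$ of degree at most $\nu$ and vectors $\lambda_1,\ldots,\lambda_N\in w^\perp$ such that
\begin{equation}\label{eq:annihilate}
\int\pi y\varphi+\sum_{i=1}^N\sum_{k=1}^j\E\bigl[(\lambda_i^\top\xi)\,\psi_i^v(Z)\,y(\xi_k)\bigr]=0\qquad(y\in\D).
\end{equation}
We must show that $\pi$ and all $\lambda_i$ vanish. Put $\chi_k:=\sum_i\lambda_{ik}\psi_i^v$. The functions $\psi_i^v$ are linearly independent by Lemma \ref{lem:line}, so it suffices to show that $\pi$ and all $\chi_k$ vanish.

Since $Z$ is constant along $\lambda_i$, Gaussian integration by parts turns the double sum in \eqref{eq:annihilate} into $\sum_k\E[\chi_k(Z)y'(\xi_k)]$. Conditioning on $\xi_k$ shows that this equals $\int Uy'\varphi$, where
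\[
U(s):=\sum_{k=1}^j\int\chi_k\Bigl(w_ks+\sqrt{1-w_k^2}\,z\Bigr)\varphi(z)\,dz .
\]
Because $0<w_k<1$, the function $U$ is smooth and integrable, and it tends to zero at $\pm\infty$. Equation \eqref{eq:annihilate} now reads $(U\varphi)'=\pi\varphi$. Integrating gives $\int\pi\varphi=0$, so $\pi$ is a combination of Hermite polynomials $H_n$ with $n\ge1$. Since $H_n\varphi=-(H_{n-1}\varphi)'$, the function $U$ is a polynomial. Hence $U=0$, and $\pi=0$.

Taking Fourier transforms in $U=0$ gives
\[
\sum_{k=1}^j\frac1{w_k}\,\hat\chi_k\Bigl(\frac\alpha{w_k}\Bigr)\exp\Bigl(-\frac{\alpha^2}{2w_k^2}\Bigr)=0\qquad(\alpha\in\R).
\]
Suppose that some $\chi_k$ is nonzero, and take the smallest such $k$. Replacing $\alpha$ by $w_k\alpha$ yields
\[
\hat\chi_k(\alpha)=-\sum_{l>k}\frac{w_k}{w_l}\,\hat\chi_l\Bigl(\frac{w_k\alpha}{w_l}\Bigr)\exp\Bigl\{-\Bigl(\frac{w_k^2}{w_l^2}-1\Bigr)\frac{\alpha^2}2\Bigr\}.
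\]
The functions $\hat\chi_l$ are bounded and $w_k>w_l$, so $\hat\chi_k$ has Gaussian decay. By Fourier inversion, $\chi_k$ extends to an entire function.

On the other hand, $\sigma'=\sigma(1-\sigma)$, so $\chi_k$ is a polynomial in the meromorphic functions $t\mapsto\sigma(t\,a_\ell^\top v-b_\ell)$. Each of these has a purely imaginary period and converges uniformly to a constant as $\operatorname{Re}t\to\pm\infty$. Its poles form an arithmetic progression. Hence, for every $\varrho>0$, $\chi_k$ is bounded outside the open discs of radius $\varrho$ around the points of these $M$ progressions.

Choose $\varrho$ so that $2M\varrho$ is smaller than the spacing of every progression. A connected union of $M+1$ of the discs would contain two from the same progression with centers at distance at most $2M\varrho$, which is impossible. Thus every connected component of the union of the discs is bounded. By the maximum principle, $\chi_k$ is bounded on the whole plane, and by Liouville's theorem it is constant. It tends to zero along the real axis, so $\chi_k=0$. This is a contradiction.
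\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:tail}}

\begin{proof}
Let $\zeta\sim N(0,P)$. For $h\in\D$, define
\[
\rho_h(t):=\E\Bigl[\zeta\prod_{k=1}^j\{1+h(w_kt+\zeta_k)\}\Bigr]\in w^\perp .
\]
This function is smooth, and it is bounded together with each of its derivatives. Decomposing a standard normal vector as $wZ+\zeta$, we see that the $i$th block of $\Phi_{K,R,0}(h)$ is
\begin{equation}\label{eq:block}
\int\psi_i^v(K(t-R))\,(\varphi\rho_h)(t)\,dt
=\frac1K\int\psi_i^v(s)\,(\varphi\rho_h)\Bigl(R+\frac sK\Bigr)ds .
\end{equation}

\emph{Step 1: reduction to derivatives at one point.}
A nonzero $\psi^v$ decays exponentially, so its Fourier transform is analytic near the real axis. It therefore has a nonzero moment. By Lemma \ref{lem:line} and Gaussian elimination, we can choose the basis of $V$ and integers $0\le n_1<\cdots<n_N$ so that
\[
\int s^n\psi_i^v(s)\,ds=0\quad(n<n_i),\qquad\int s^{n_i}\psi_i^v(s)\,ds=n_i!\,.
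\]
By Taylor's theorem, $K^{n_i+1}$ times \eqref{eq:block} converges to $(\varphi\rho_h)^{(n_i)}(R)$ as $K\to\infty$. Define the constraint
\[
\Gamma_R(h):=\bigl(\rho_h^{(n)}(R)\bigr)_{n=0}^{n_N}\in(w^\perp)^{n_N+1}.
\]
Since $\varphi(R)>0$ and the $n_i$ are distinct, Leibniz's rule shows that the vector of these limits is the image of $\Gamma_R(h)$ under a surjective linear map. Rescaling the blocks of a constraint does not change its regular zeros. By Lemma \ref{lem:persist}(ii), it therefore suffices to find $R>0$ and a regular zero of $(\Psi,\Gamma_R)$ within distance $\eta/2$ of the given $h$ in the norm $\|\cdot\|_r$.

\emph{Step 2: the limiting constraint.}
For $y=(y_1,\ldots,y_j)\in\D^j$, let $\Gamma_\infty(y)$ list the derivatives of orders $0,\ldots,n_N$ at $t=0$ of
\[
t\longmapsto\E\Bigl[\zeta\prod_{k=1}^j\{1+y_k(w_kt+\zeta_k)\}\Bigr].
\]
Then $\Gamma_\infty(0)=0$. By Gaussian integration by parts, the $n$th block of $\Gamma_\infty'(0)y$ is
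\[
\sum_kw_k^n\,\E[\zeta\,y_k^{(n)}(\zeta_k)]=\sum_kw_k^n\,\E[y_k^{(n+1)}(\zeta_k)]\;Pe_k .
\]
The variable $\zeta_k$ is normal with variance $1-w_k^2>0$, and the derivatives of its density are linearly independent. Hence the numbers $\E[y_k^{(n+1)}(\zeta_k)]$, for $0\le n\le n_N$ and $1\le k\le j$, can be prescribed arbitrarily. The vectors $Pe_k$ span $w^\perp$ and $w_k\ne0$, so $\Gamma_\infty'(0)$ is surjective.

Choose a subspace $Y\subset\D^j$ on which $\Gamma_\infty'(0)$ is bijective, and a subspace $X\subset\D$ on which $\Psi'(h)$ is bijective.

\emph{Step 3: moving the perturbation into the tail.}
For $(x,y)\in X\times Y$, put
\[
h_{R,x,y}(s):=h(s)+x(s)+\sum_{k=1}^jy_k(s-w_kR).
\]
Fix $(x,y)$ and let $R\to\infty$. This function and each of its derivatives are bounded uniformly in $R$. All summands have compact support, and the $w_k$ are positive and distinct. On any bounded set of $s$, we therefore have for large $R$
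\[
h_{R,x,y}(s)=h(s)+x(s),\qquad h_{R,x,y}(w_kR+s)=y_k(s)\quad(1\le k\le j).
\]
The first identity gives $\Psi(h_{R,x,y})\to\Psi(h+x)$, because $\Psi$ is an integral constraint. The second gives $\Gamma_R(h_{R,x,y})\to\Gamma_\infty(y)$, by differentiation under the expectation and dominated convergence.

Thus the maps $(x,y)\mapsto(\Psi,\Gamma_R)(h_{R,x,y})$, which are polynomial of bounded degree, converge pointwise to
\[
(x,y)\longmapsto\bigl(\Psi(h+x),\Gamma_\infty(y)\bigr).
\]
The limit vanishes at the origin and has an invertible derivative there. By Lemma \ref{lem:persist}(i), for large integers $R$ there are zeros $(x_R,y_R)\to0$ at which the derivative is invertible. By the chain rule, $h_{R,x_R,y_R}$ is a regular zero of $(\Psi,\Gamma_R)$. The norm $\|\cdot\|_r$ is translation invariant, so $\|h_{R,x_R,y_R}-h\|_r\to0$. Together with Step 1, this proves the lemma.
\end{proof}

\end{document}
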